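# Sharp Triangle Inequalities for Tractable $n$-Metrics on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safavi and Bento defined a distance among $n$ graphs through consistent alignments, together with convex relaxations of it. They proved a generalized triangle inequality with constant $1$ and asked for the best constant. We show that, for the convex relaxations, it is

$$\frac{(n+3)(2n-1)}{2n^3+n^2-n-3}.$$

For every $n\ge3$, this is strictly smaller than the best constant of the unrelaxed distance. More generally, we find the best constant, with and without relaxation, when only $k$ of the $n$ terms on the right of the inequality are kept. In particular, any two terms already give the inequality with constant $1$. All the constants are sharp on simple graphs with the entrywise $\ell_1$ score.

## 1. Introduction

Two graphs with adjacency matrices $A$ and $B$ can be compared by minimizing a score such as $s(A,B,P)=\|AP-PB\|$ over alignments $P$. To compare $n$ graphs, Safavi and Bento (2019) minimize $\sum_{i<j}s(A_i,A_j,P_{ij})$ subject to *alignment consistency*, $P_{ij}P_{jl}=P_{il}$. They obtain a tractable distance by allowing, e.g., doubly stochastic alignments, and requiring only that the block matrix $(P_{ij})$ be positive semidefinite. Their main theorems state that both distances are pseudo $n$-metrics. The substantial part of this statement is the generalized triangle inequality (GTI)

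$$d(A_1,\dots,A_n)\le C\sum_{\ell=1}^n d(A_1,\dots,A_{\ell-1},A_0,A_{\ell+1},\dots,A_n),\tag{1}$$

which they prove with $C=1$. The value of $C$ controls the guarantees that follow from (1).

**Diameter estimation:** Suppose that we want the largest value of $d$ on $n$-tuples from a collection $\mathcal S$. Fix any $A_0\in\mathcal S$, and examine only the $O(|\mathcal S|^{n-1})$ tuples that contain it. By (1), we recover at least a fraction $1/(nC)$ of the maximum. With $C=1$, this fraction is $1/n$.

This raises three questions, of which the first was left open by Safavi and Bento.

1. What is the smallest valid $C$?
2. Does the convex relaxation change it?
3. How many of the $n$ terms in (1) are needed?

In this paper, we answer all three. The upper bound for the relaxation averages alignments with weights that are positive semidefinite but do not come from a joint probability distribution. The matching lower bound tests the semidefinite constraint on rotations close to the identity.

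## 2. Related work

Kiss, Marichal and Teheux (2018) began the study of best constants in (1). They show that a sum of pairwise distances, with no consistency constraint, has constant $1/(n-1)$. Kiss and Marichal (2019) introduce the versions of (1) with $k$ terms, under the name *partial simplex inequalities*. Their Proposition 3.1 turns a constant $C$ in (1) into the $k$-term constant $1/(1/C-n+k)$, when this is positive. That conversion is not sharp here. For the unrelaxed distance with $n=4$ and $k=2$, it gives $4/3$ at best, while the answer is $1$.

The closest result to ours is by Mi, Sheikholeslami and Bento (2020). For pairwise multi-marginal optimal transport, they prove (1) with $C=5/(n-1)$ for $n>7$, and show that the order $1/n$ is correct. Their distance optimizes over joint distributions, so it does not cover the semidefinite relaxation, which goes back to Huang and Guibas (2013).

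We borrow several ideas. Joining optimal alignments of subsets at a common center comes from sequence alignment (Gusfield, 1993; Bafna, Lawler and Pevzner, 1997). The random choice in Section 5.1 is an instance of correlated sampling (Kleinberg and Tardos, 2002), and it is an optimal coupling (Angel and Spinka, 2019, Proposition 6). The lower bound approximates rotations by permutations as in Lax (1971); see Lubotzky and Shalom (2004) for the corresponding density theorem for free groups. It also uses the wall metric of Arzhantseva, Guentner and Špakula (2012). We prove the forms of these facts that we need.

## 3. Notation and preliminaries

Graphs on $m$ nodes are represented by matrices in a set $\Omega\subseteq\mathbb R^{m\times m}$. Alignments belong to a set $\mathcal P\subseteq\mathbb R^{m\times m}$ that contains $I$ and is closed under multiplication. We write $[n]=\{1,\dots,n\}$, $\mathbf P$ for the block matrix $(P_{ij})$, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The following definitions are those of Safavi and Bento.

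**Definition 1.** Let $s:\Omega^2\times\mathcal P\to[0,\infty)$ satisfy $s(A,A,I)=0$ and

$$s(A,C,PP')\le s(A,B,P)+s(B,C,P').\tag{2}$$

It is a *$P$-score* if $\mathcal P$ is closed under inversion and $s(A,B,P)=s(B,A,P^{-1})$. It is a *modified $P$-score* if $\mathcal P$ is closed under transposition, its elements have operator norm at most $1$, and $s(A,B,P)=s(B,A,P^\top)$.

We call a modified $P$-score *convex* if $\mathcal P$ is convex and $s$ is convex in $P$. This is the case in which the relaxations are convex programs. An example is $\|AP-PB\|$ for symmetric $A,B$, doubly stochastic $P$, and the Frobenius or entrywise $\ell_1$ norm.

**Definition 2.** Minimize $\frac12\sum_{i,j\in[n]}s(A_i,A_j,P_{ij})$ over $P_{ij}\in\mathcal P$ with $P_{ii}=I$. The value is denoted by

- $d_{\mathcal G}$ under the constraints $P_{ij}P_{jl}=P_{il}$;
- $d_{sc\mathcal G}$ under the constraint $\mathbf P\succeq0$;
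- $d_{c\mathcal G}$ under the nuclear norm constraint $\|\mathbf P\|_*\le mn$.

We assume that the minima are attained, and make no other topological assumption on $\mathcal P$. The two relaxations do not need separate treatment.

**Lemma 1.** $d_{c\mathcal G}=d_{sc\mathcal G}$.

*Proof.* Let $\mathbf P=\sum_a\sigma_au_av_a^\top$ be a singular value decomposition. Then $mn=\operatorname{tr}\mathbf P=\sum_a\sigma_a\langle u_a,v_a\rangle\le\|\mathbf P\|_*$. Equality holds exactly when $u_a=v_a$ for all $\sigma_a>0$, that is, when $\mathbf P\succeq0$. ∎

Given $A_0,\dots,A_n$, we call $\{0,\dots,n\}\setminus\{\ell\}$ *face $\ell$*, and write $D_\ell$ for the distance among its $n$ graphs. Throughout, $2\le k\le n$, and

$$R=[k],\qquad T=[n]\setminus[k],\qquad r=n-k.$$

## 4. Best constants for multi-graph alignment

We study the inequality

$$D_0\le C\,(D_1+\dots+D_k).\tag{3}$$

By symmetry, it does not matter which $k$ terms are kept. For $k=n$, (3) is the GTI.

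Our two families of constants differ only through the sequence

$$e_N=\frac{N(2N-1)}{2(N+1)}\quad\text{(convex case)},\qquad e_N=N-1\quad\text{(exact case)}.$$

In either case, put $\alpha=e_k$, $\beta=e_{k-1}+r$, and

$$C_{n,k}=\frac1{k-1}\left(1+\frac{(2\alpha-k)\beta}{k\big((n-1)\alpha+(r+1)\beta\big)}\right).\tag{4}$$

We denote the two values by $C^{\rm cvx}_{n,k}$ and $C^{\rm ex}_{n,k}$.

**Theorem 1.** *If $s$ is a convex modified $P$-score, then $d_{sc\mathcal G}$ and $d_{c\mathcal G}$ satisfy (3) with $C=C^{\rm cvx}_{n,k}$. In particular, they satisfy the GTI with*

$$C^{\rm cvx}_{n,n}=\frac{(n+3)(2n-1)}{2n^3+n^2-n-3}.$$

**Theorem 2.** *If $s$ is a $P$-score, then $d_{\mathcal G}$ satisfies (3) with*

$$C=C^{\rm ex}_{n,k}=\frac1{k-1}\left(1+\frac{(k-2)(n-2)}{k\big((n-1)^2+k-2\big)}\right).$$

*The same holds for $d_{sc\mathcal G}$ and $d_{c\mathcal G}$ for every modified $P$-score, convex or not.*

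**Theorem 3.** *Let $s(A,B,P)=\|AP-PB\|_1$. Suppose that (3) holds for all simple graphs $A_0,\dots,A_n$ on any common number of nodes.*

*(a) If the distance is $d_{sc\mathcal G}$ over doubly stochastic matrices, then $C\ge C^{\rm cvx}_{n,k}$.*

*(b) If the distance is $d_{\mathcal G}$ over permutation matrices, then $C\ge C^{\rm ex}_{n,k}$.*

Theorems 1 and 2 are proved in Appendix A, using the lemmas of Section 5. Theorem 3 is proved in Section 7 and Appendices B and C.

**Remark 1.** In both cases $C_{n,2}=1$. Thus $D_0\le D_i+D_j$ for any distinct $i,j\in[n]$, and $n-2$ terms can be deleted from the inequality of Safavi and Bento.

**Remark 2.** In the convex case, $e_N=N-1-\frac{N-2}{2(N+1)}$. When $2\alpha>k$, (4) is strictly increasing in $\alpha$ and $\beta$. Hence

$$\frac1{k-1}<C^{\rm cvx}_{n,k}<C^{\rm ex}_{n,k}\qquad(3\le k\le n).$$

For $k=n$, both constants are asymptotic to $1/n$, and their difference is asymptotic to $n^{-3}$. The first values are below.

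| $n$ | Safavi and Bento | $C^{\rm ex}_{n,n}$ | $C^{\rm cvx}_{n,n}$ |
|---|---|---|---|
| 3 | 1 | 8/15 | 10/19 |
| 4 | 1 | 4/11 | 49/137 |
| 5 | 1 | 26/95 | 24/89 |

**Revisiting diameter estimation:** Since $nC_{n,n}\le1+2/n$, the procedure of Section 1 recovers a fraction $n/(n+2)$ of the diameter, instead of $1/n$. For the convex distance with $n=3$, it recovers $19/30$.

For the proofs, we note that $C_{n,k}=D_0^*/(kD^*)$, where

$$D^*=\binom{k-1}2\alpha+(k-1)(r+1)\frac{\alpha+\beta}2,\qquad D_0^*=\binom k2\alpha+kr\,\frac{\alpha+\beta}2+\alpha\beta.\tag{5}$$

## 5. Gluing alignments

For $\ell\in R$, let $\mathbf P^\ell$ be optimal for $D_\ell$, and let $\rho_\ell(i,j)=s(A_i,A_j,P^\ell_{ij})$. This function is symmetric and vanishes for $i=j$.

Fix a *center* $o\in\{0,\dots,n\}$. Put $J=R\setminus\{o\}$ and $N=|J|$, and assume that $N\ge2$. Every face $\ell\in J$ contains $o$. Let $B$ be the block matrix indexed by pairs $(i,\ell)$, with $i\in[n]$ and $\ell\in J\setminus\{i\}$, whose blocks are

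$$B_{i\ell,j\ell'}=\begin{cases}P^\ell_{ij},&\ell=\ell',\\ P^\ell_{io}P^{\ell'}_{oj},&\ell\ne\ell'.\end{cases}$$

The score of this block is $\rho_\ell(i,j)$ in the first case. By (2), it is at most $\rho_\ell(i,o)+\rho_{\ell'}(o,j)$ in the second.

**Definition 3.** A *weighting* is a symmetric matrix $X=(X_{i\ell,j\ell'})$ of non-negative numbers such that $\sum_{\ell,\ell'}X_{i\ell,j\ell'}=1$ for all $i,j$, and $X_{i\ell,i\ell'}=0$ for $\ell\ne\ell'$.

**Lemma 2.** *A weighting $X$ satisfies*

$$D_0\le\sum_{i<j}\sum_{\ell,\ell'}X_{i\ell,j\ell'}\,s(A_i,A_j,B_{i\ell,j\ell'})\tag{6}$$

*in each of the following situations:*

*(a) the hypotheses of Theorem 2 hold, and $X_{i\ell,j\ell'}=\Pr(\ell_i=\ell,\ \ell_j=\ell')$ for some random vector $(\ell_i)_{i\in[n]}$;*

*(b) the hypotheses of Theorem 1 hold, and $X\succeq0$.*

*Proof.* For $d_{\mathcal G}$, every block equals $P^\ell_{io}(P^{\ell'}_{jo})^{-1}$. Hence $(B_{i\ell_i,j\ell_j})_{i,j}$ is consistent for each outcome, and we take expectations.

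For $d_{sc\mathcal G}$, we first show that $B\succeq0$. Let $G$ be the block column with blocks $P^\ell_{io}$. Then $B-GG^\top$ is block diagonal with respect to $\ell$, with diagonal blocks $(P^\ell_{ij}-P^\ell_{io}P^\ell_{oj})_{i,j}$. These are positive semidefinite, by taking the Schur complement of $P^\ell_{oo}=I$ in $\mathbf P^\ell$. In (a), each outcome selects a principal submatrix of $B$, which is feasible, and we again take expectations.

In (b), put $P_{ij}=\sum_{\ell,\ell'}X_{i\ell,j\ell'}B_{i\ell,j\ell'}$. The matrix with blocks $X_{i\ell,j\ell'}B_{i\ell,j\ell'}$ is positive semidefinite by the Schur product theorem. Summing over $\ell,\ell'$ is a congruence, so $\mathbf P\succeq0$. Also $P_{ii}=I$. Convexity gives $P_{ij}\in\mathcal P$ and (6). ∎

### 5.1. A first attempt: choosing a face at random

Choose $\ell^*\in J$ uniformly. Put $\ell_i=\ell^*$ for all $i\ne\ell^*$, and let the index $\ell^*$ choose uniformly from $J\setminus\{\ell^*\}$. Call the indices in $[n]\setminus J$ *free*. The resulting weighting $X^{\rm ex}$ is invariant under permutations of $J$, and has the following properties with $e_N=N-1$.

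- **(W1)** For free $u,v$, the block $(u,v)$ puts weight $1/N$ on each $(\ell,\ell)$.
- **(W2)** For $i\in J$ and free $u$, the block $(i,u)$ puts weight $1/N$ on $(\ell,\ell)$ and $1/(N(N-1))$ on $(\ell,i)$, for each $\ell\in J\setminus\{i\}$.
- **(W3)** Summed over the pairs $i<j$ in $J$, the weight on $\ell\ne\ell'$ is $e_N$.

No random choice improves (W3). Indeed, the $\ell_i$ with $i\in J$ cannot all agree, so at least $N-1$ pairs disagree.

### 5.2. A better approach: semidefinite weights

Define $X^{\rm cvx}$ by changing only the blocks of $X^{\rm ex}$ with distinct $i,j\in J$, as follows:

$$X^{\rm cvx}_{i\ell,j\ell'}=\frac1{N^2-1}\begin{cases}N,&\ell=\ell',\\3,&\ell=j\text{ and }\ell'=i,\\1,&\text{exactly one of }\ell=j,\ \ell'=i\text{ holds},\\0,&\text{otherwise}.\end{cases}$$

Each such block sums to $1$, since $N(N-2)+3+2(N-2)=N^2-1$. Its weight on $\ell\ne\ell'$ is $(2N-1)/(N^2-1)$. Thus (W1)–(W3) hold with the convex value of $e_N$.

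**Lemma 3.** $X^{\rm cvx}\succeq0$.

*Proof.* Let $x=(x_{i\ell})$ and $\theta=(N-1)/(N+1)$. For a triple $i<j<\ell$ in $J$, put

$$d_1=x_{ij}-x_{i\ell},\qquad d_2=x_{j\ell}-x_{ji},\qquad d_3=x_{\ell i}-x_{\ell j}.$$

Let $Q(x)$ be the sum, over all triples, of $(1+\theta)(d_1^2+d_2^2+d_3^2)-\theta(d_1+d_2+d_3)^2$. We claim that

$$x^\top X^{\rm cvx}x=\frac1N\sum_{\ell\in J}\Big(\sum_{i\in[n]\setminus\{\ell\}}x_{i\ell}+\frac1{N-1}\sum_{j\in J\setminus\{\ell\}}x_{\ell j}\Big)^2+\frac{Q(x)}{N(N-1)^2}.$$

Entries with a free index come from the first term only, and agree with (W1) and (W2). For distinct $i,j,\ell,\ell'\in J$, the matrix entries of the two terms, multiplied by $N(N-1)^2$, are:

| entry | $i\ell,i\ell$ | $i\ell,i\ell'$ | $i\ell,j\ell$ | $ij,ji$ | $ij,j\ell$ | $i\ell,j\ell'$ |
|---|---|---|---|---|---|---|
| first term | $(N-1)^2+1$ | $1$ | $(N-1)^2$ | $2(N-1)$ | $N-1$ | $0$ |
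| second term | $N-2$ | $-1$ | $\theta$ | $(N-2)\theta$ | $-\theta$ | $0$ |

Adding the rows proves the claim.

It remains to show that $Q\ge0$. Adding a constant to a row $(x_{ij})_j$ does not change $Q$, so assume that every row sums to zero. Put $S=\sum_{i\ne j\in J}x_{ij}^2$ and $g_{ij}=x_{ij}-x_{ji}$. Expanding the squares gives $\sum(d_1^2+d_2^2+d_3^2)=(N-1)S$ and

$$\sum(d_1+d_2+d_3)^2=N\sum_{i<j}g_{ij}^2-\sum_i\Big(\sum_{j\ne i}g_{ij}\Big)^2\le2NS.$$

Therefore $Q\ge\big((1+\theta)(N-1)-2N\theta\big)S=0$. ∎

## 6. The convex constant: an illustrative example

Let $n=k=3$. Let $c$ be the average of $\rho_\ell(i,j)$ and $a$ the average of $\rho_\ell(i,0)$, over distinct indices in $[3]$. Then $D_1+D_2+D_3=3c+6a$.

With center $0$, the construction gives

$$P_{12}=\tfrac38P^3_{12}+\tfrac38P^2_{10}P^1_{02}+\tfrac18P^2_{10}P^3_{02}+\tfrac18P^3_{10}P^1_{02},$$

and similarly for the other pairs. In the order $12,21,31,13,23,32$, the weighting is the circulant matrix with first row $\frac18(4,3,1,0,1,3)$. Its eigenvalues are $\frac32,\frac34,\frac34,0,0,0$. Hence $D_0\le\frac98c+\frac{15}4a$.

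With center $1$, we get $P_{12}=P^3_{12}$, $P_{13}=P^2_{13}$ and $P_{23}=P^3_{21}P^2_{13}$. Averaging over the centers $1,2,3$ gives $D_0\le4c$.

Adding $\frac85$ times the first bound to $\frac3{10}$ times the second gives $\frac{19}{10}D_0\le3c+6a$, which is Theorem 1 in this case.

## 7. Moving towards sharpness

We look for graphs whose only cheap alignments are products, and averages of products, of the optimal alignments of the faces. Such products correspond to walks in an auxiliary graph.

Let $k\ge3$. Let $H$ be the bipartite graph with *terminals* $0,\dots,k$ and *hubs* $F_1,\dots,F_k$, in which $o$ is joined to $F_\ell$ whenever $o\ne\ell$. This edge has length $\tau_o/2$, where $\tau_0=\beta$ and $\tau_o=\alpha$ for $o\in R$. Let $\mathbb T$ be the universal covering tree of $H$.

A *path* means a non-backtracking walk. A path between distinct terminals $i,j$ has the form

$$\gamma=(o_0,F_{\ell_1},o_1,\dots,F_{\ell_t},o_t),\qquad o_0=i,\quad o_t=j.\tag{7}$$

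Its length is $(\tau_i+\tau_j)/2+\operatorname{ex}(\gamma)$, where $\operatorname{ex}(\gamma)=\sum_{h=1}^{t-1}\tau_{o_h}$ is its *excess*. A *labeling* $U$ assigns orthogonal matrices of a common size to the directed edges of $H$, with transposed matrices on opposite edges. We write $U_\gamma$ for their product along $\gamma$.

**Definition 4.** A *path system* consists of probability measures $\mu_{ij}$, of finite mean length, on the paths from $i$ to $j$, for all distinct terminals. We require $\mu_{ji}$ to be the reversal of $\mu_{ij}$, and write $\mathbb E_{ij}$ for expectation under $\mu_{ij}$.

The system is *positive* if, for every labeling by permutation matrices, the block matrix $\mathbf M(U)$ with off-diagonal blocks $\mathbb E_{ij}U_\gamma$ and diagonal blocks $I$ is positive semidefinite.

It is *consistent* if the terminals have lifts $u_0,\dots,u_k\in\mathbb T$ such that each $\mu_{ij}$ is concentrated on the projection of the geodesic from $u_i$ to $u_j$.

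Give weight $\omega_{ij}=1$ to the pairs in $R$, and $\omega_{i0}=r$ to the pairs containing $0$. The *cost* of a system is the weighted sum of its mean lengths over unordered pairs. By (5),

$$\text{cost}=D_0^*-\alpha\beta+\mathrm{Ex},\qquad\text{where }\ \mathrm{Ex}=\sum_{\{i,j\}}\omega_{ij}\,\mathbb E_{ij}\operatorname{ex}(\gamma).\tag{8}$$

**Lemma 4.** *In the exact case, every consistent system has cost at least $D_0^*$.*

*Proof.* Some lift $v$ of a terminal is interior to a geodesic between two of $u_1,\dots,u_k$. Otherwise any two of them have a common neighbor, which in a tree is the same for all pairs. This is impossible, since a lift of $F_\ell$ is not adjacent to $u_\ell$.

If $v$ lies over $0$, it differs from all of $u_1,\dots,u_k$, and separates at least $k-1$ pairs of them. Then $\mathrm{Ex}\ge(k-1)\beta=\alpha\beta$. Otherwise, $v$ differs from at least $k-1$ of them, and separates at least $k-2$ pairs. It also separates $u_0$ from one of them. Then $\mathrm{Ex}\ge(k-2+r)\alpha=\alpha\beta$. ∎

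The next two lemmas are proved in Appendices B and C.

**Lemma 5.** *In the convex case, every positive system has cost at least $D_0^*$.*

**Lemma 6.** *Under the hypothesis of Theorem 3(a), with the convex parameters, there is a positive system of cost at most $kCD^*$. Under that of Theorem 3(b), with the exact parameters, there is a consistent system of cost at most $kCD^*$.*

*Proof of Theorem 3.* For $k\ge3$, Lemmas 4–6 give $D_0^*\le kCD^*$, that is, $C\ge C_{n,k}$. For $k=2$, let $A_1$ have an edge, and let all the other graphs have none. Then $D_1=0$ and $D_2=D_0>0$, so $C\ge1$. ∎

## 8. Future work

Theorems 1 and 2 apply to the Frobenius norm, but we have proved sharpness only for the entrywise $\ell_1$ norm. The Frobenius constants may be smaller. Our examples also approach the constants only as the number of nodes grows, so the best constants for fixed $m$ remain open.

## Appendix A. Proof of Theorems 1 and 2

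We use $X^{\rm cvx}$ for Theorem 1 and $X^{\rm ex}$ for Theorem 2. Lemmas 2 and 3 give (6) in both cases.

Put $K=k-1$. With $\ell,i,j\in R$ distinct and $u\in T$, let $c$, $a$ and $b$ be the averages of $\rho_\ell(i,j)$, $\rho_\ell(i,0)$ and $\rho_\ell(i,u)$. Let $f$ and $z$ be the averages over $\ell\in R$ of $\sum_{u\in T}\rho_\ell(0,u)$ and $\sum_{u<v\in T}\rho_\ell(u,v)$. Empty averages are zero. Then

$$\bar D:=\frac1k\sum_{\ell\in R}D_\ell=\binom K2c+Ka+Krb+f+z.$$

Apply (6) with center $0$, with a uniformly random center in $T$ (if $r\ge1$), and with a uniformly random center in $R$ (if $k\ge3$). Bound the score of each block as in Section 5. The coefficients of the resulting bounds are invariant under permutations of $R$ and of $T$, so the bounds depend only on the averages. By (W1)–(W3), they are

$$\begin{aligned}
D_0&\le\Big[\Big(\tbinom k2-\alpha\Big)c+2\alpha a\Big]+\big[Krb+ra+f\big]+z,\\
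D_0&\le\Big[\Big(\tbinom k2-\alpha\Big)c+2\alpha b\Big]+\big[krb+2z/r\big]+z,\\
D_0&\le\Big[\Big(\tbinom k2+e_{k-1}\Big)c\Big]+\big[krb+rc\big]+z.
\end{aligned}$$

In each line, the three terms come from the pairs within $R$, between $R$ and $T$, and within $T$. Put $G=(K-\alpha)c-Ka$. Subtracting $\bar D$ and using $f\ge0$ gives

$$\begin{aligned}
D_0-\bar D&\le G+(2\alpha+r)a,\\
D_0-\bar D&\le G+(2\alpha+r)b+2z/r,\\
D_0-\bar D&\le G+(\alpha+\beta)c+rb.
\end{aligned}\tag{9}$$

Let $\kappa=kC_{n,k}-1\ge1/K$. We combine the three lines with the respective weights

$$p=\frac{K(\kappa+1)}{2\alpha+r},\qquad w=\frac{r(\kappa K-q)}{2\alpha+r},\qquad q=\frac{\kappa\binom K2-(K-\alpha)}{\alpha+\beta}.$$

We have $w=0$ if $r=0$, and $q=0$ if $k=2$, so only available lines are used.

The weights are non-negative. Indeed, $0\le K-\alpha<\frac12$, and $\kappa\binom K2\ge\frac12$ for $k\ge3$, so $q\ge0$. Also $q\le\kappa\binom K2/\alpha\le\kappa K$, so $w\ge0$.

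By the definition of the weights, the following is an identity in $a,b,c$:

$$G+p(2\alpha+r)a+w(2\alpha+r)b+q\big((\alpha+\beta)c+rb\big)=\kappa\Big(\tbinom K2c+Ka+Krb\Big).\tag{10}$$

Evaluate it at $c=\alpha$ and $a=b=(\alpha+\beta)/2$. The expressions multiplying $p,w,q$ all equal $\xi=(2\alpha+r)(\alpha+\beta)/2$. By (5), the right side is $\kappa D^*=D_0^*-D^*=G+\xi$. Hence $p+w+q=1$.

Finally, if $r\ge1$, then $2\alpha+r\ge2K$, so the coefficient of $z$ in the combination is $2w/r\le\kappa$. Thus (9) and (10) give $D_0-\bar D\le\kappa\bar D$, which is (3) with $C=C_{n,k}$. ∎

## Appendix B. Proof of Lemma 5

By (8), we must show that $\mathrm{Ex}\ge\alpha\beta$.

**Step 1: $\mathbf M(U)\succeq0$ for every orthogonal labeling.** Let the labels have size $p$; by padding, we may assume $p\ge2$. Partition the unit sphere of $\mathbb R^p$ into $Q$ cells $\mathcal C_a$ of measure $1/Q$ and diameter at most $\varepsilon$. Choose $x_a\in\mathcal C_a$, and let $\Xi$ have rows $\sqrt{p/Q}\,x_a^\top$. Then $\|\Xi\|_F=\sqrt p$, and $\Xi^\top\Xi\to I$ as $\varepsilon\to0$.

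For each edge $e$, directed towards its hub, the matrix with entries $Q\cdot\operatorname{measure}(U_e^\top\mathcal C_a\cap\mathcal C_b)$ is doubly stochastic. By Birkhoff's theorem, its support contains that of a permutation matrix $\Pi_e$. Hence

$$\|\Pi_e\Xi-\Xi U_e\|_F\le2\varepsilon\sqrt p.$$

By orthogonality, the same bound holds for the opposite edge. So $\Xi^\top\Pi_\gamma\Xi\to U_\gamma$ for every path, and these matrices are uniformly bounded. Multiply the blocks of $\mathbf M(\Pi)\succeq0$ by $\Xi^\top$ and $\Xi$, and let $\varepsilon\to0$.

**Step 2: products of corners.** Let $\mathcal Y$ be a finite-dimensional Euclidean space. For each edge $oF_\ell$, let $V_{o\ell}$ be an orthogonal map of $\mathbb R^k\oplus\mathcal Y$. Write $[V]$ for the upper left $k\times k$ corner of $V$. For the path (7), put

$$O_0=V_{i\ell_1},\qquad O_h=V_{o_h\ell_h}^\top V_{o_h\ell_{h+1}}\quad(0<h<t),\qquad O_t=V_{j\ell_t}^\top,$$

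and $M_\gamma=[O_0][O_1]\cdots[O_t]$. We claim that the block matrix with off-diagonal blocks $\mathbb E_{ij}M_\gamma$ and diagonal blocks $I$ is positive semidefinite.

Take the free group with one generator $g_{o\ell}$ for each edge. Since free groups are residually finite, it has a finite quotient $\Gamma$ in which the reduced words of length at most $2t_0$ remain distinct. Consider $\mathbb R^k\oplus\bigoplus_{g\in\Gamma}\mathcal Y_g$, where each $\mathcal Y_g$ is a copy of $\mathcal Y$. Let $V_{o\ell}$ act on $\mathbb R^k\oplus\mathcal Y_1$ and fix the other copies. Let $S_g$ fix $\mathbb R^k$ and move $\mathcal Y_h$ to $\mathcal Y_{gh}$. Label the edge $o\to F_\ell$ by $V_{o\ell}S_{g_{o\ell}}$. Then

$$U_\gamma=\Big(\prod_{h=0}^tS_{b_h}O_hS_{b_h}^{-1}\Big)S_{b_t},\qquad b_0=1,\quad b_h=b_{h-1}\,g_{o_{h-1}\ell_h}\,g_{o_h\ell_h}^{-1}.$$

If $t\le t_0$, the $b_h$ are distinct, because $\gamma$ does not backtrack. The $h$th factor acts only on $\mathbb R^k\oplus\mathcal Y_{b_h}$, so the corner of the product is the product of the corners. That is, $[U_\gamma]=M_\gamma$. For every path, both matrices are contractions. The claim follows from Step 1 as $t_0\to\infty$.

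**Step 3: small rotations.** Let $v_1,\dots,v_k$ be the standard basis of $\mathbb R^k$, let $\mathbf 1$ be their sum, and let $v_0=-\mathbf 1$. For each terminal $o$, put

$$J_o=R\setminus\{o\},\qquad N_o=|J_o|,\qquad\eta_o=\frac{\tau_o}{N_o+1},\qquad\lambda_o=\Big(N_o-\frac12\Big)\eta_o=\frac{\tau_oe_{N_o}}{N_o}.$$

Write $\lambda$ for the common value of $\lambda_o$, $o\in R$, and put $\nu=\lambda-\lambda_0$. Then

$$k\lambda_0=\alpha\beta,\qquad\lambda-k\nu=k\lambda_0-(k-1)\lambda=r\alpha.\tag{11}$$

Let $\mathcal Y=\bigwedge^3\mathbb R^k$, with its standard inner product. For $\ell\in J_o$, define $Y_{o\ell}:\mathbb R^k\to\mathcal Y$ by

$$Y_{o\ell}v_i=y_{i\ell}:=\sqrt{\eta_o}\sum_{u\in J_o}v_i\wedge v_\ell\wedge v_u\qquad(i\in J_o),$$

and by $Y_{o\ell}v_o=0$ if $o\in R$. Antisymmetry gives $y_{ii}=0$ and $Y_{o\ell}v_0=0$. For distinct $i,j,\ell,\ell'\in J_o$,

$$\begin{gathered}
\langle y_{i\ell},y_{j\ell}\rangle=-\eta_o,\qquad\langle y_{ij},y_{ji}\rangle=-(N_o-2)\eta_o,\\
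\langle y_{ij},y_{j\ell}\rangle=\langle y_{i\ell},y_{ji}\rangle=\eta_o,\qquad\langle y_{i\ell},y_{j\ell'}\rangle=0.
\end{gathered}\tag{12}$$

Define skew-symmetric matrices by $W_{o\ell}=\lambda(v_ov_\ell^\top-v_\ell v_o^\top)$ for $o\in R$, and $W_{0\ell}=\nu(\mathbf 1v_\ell^\top-v_\ell\mathbf 1^\top)$. Apply Step 2 to

$$V_{o\ell}=\exp\begin{pmatrix}\varepsilon^2W_{o\ell}&-\varepsilon Y_{o\ell}^\top\\ \varepsilon Y_{o\ell}&0\end{pmatrix}.$$

Up to $O(\varepsilon^3)$, we have

$$[V_{o\ell}]=I+\varepsilon^2\big(W_{o\ell}-\tfrac12Y_{o\ell}^\top Y_{o\ell}\big),\qquad[V_{o\ell}^\top V_{o\ell'}]=I+\varepsilon^2\big(W_{o\ell'}-W_{o\ell}+K^o_{\ell\ell'}\big),$$

where

$$K^o_{\ell\ell'}=Y_{o\ell}^\top Y_{o\ell'}-\tfrac12Y_{o\ell}^\top Y_{o\ell}-\tfrac12Y_{o\ell'}^\top Y_{o\ell'}.$$

Since $Y_{i\ell_1}v_i=Y_{j\ell_t}v_j=0$, the quantity $\varepsilon^{-2}v_i^\top(M_\gamma-I)v_j$ tends to

$$\Phi(\gamma)=\sum_{h=1}^tv_i^\top\big(W_{o_{h-1}\ell_h}-W_{o_h\ell_h}\big)v_j+\sum_{h=1}^{t-1}v_i^\top K^{o_h}_{\ell_h\ell_{h+1}}v_j.$$

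Each factor of $M_\gamma$ is a contraction within $O(\varepsilon^2)$ of $I$. Hence $\|M_\gamma-I\|=O(t\varepsilon^2)$, uniformly over paths. Test the matrix of Step 2 on $(v_0,\dots,v_k)$, and use $\sum_iv_i=0$. The mean lengths are finite, so dominated convergence gives

$$\sum_{i<j\in R}\mathbb E_{ij}\Phi+\sum_{i\in R}\mathbb E_{i0}\Phi\ge0.\tag{13}$$

**Step 4: $\Phi(\gamma)\le\operatorname{ex}(\gamma)$ when $i,j\in R$.** Put $\psi(\ell)=1_{\ell=j}-1_{\ell=i}$. Then $v_i^\top W_{o\ell}v_j=\chi_o\psi(\ell)$, where $\chi_i=\chi_j=\lambda$, $\chi_0=\nu$, and $\chi_o=0$ otherwise. Summation by parts gives

$$\Phi(\gamma)=\sum_{h=1}^{t-1}\Big((\lambda-\chi_{o_h})\big(\psi(\ell_h)-\psi(\ell_{h+1})\big)+v_i^\top K^{o_h}_{\ell_h\ell_{h+1}}v_j\Big).$$

Consider one summand, and write $(o,\ell,\ell')=(o_h,\ell_h,\ell_{h+1})$. It vanishes if $o\in\{i,j\}$. Otherwise $\lambda-\chi_o=\lambda_o=(N_o-\frac12)\eta_o$. Recall that $\ell\ne\ell'$, and let $*$ denote any index other than $i,j$. By (12), the possibilities are:

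| $(\ell,\ell')$ | $\psi(\ell)-\psi(\ell')$ | $v_i^\top K^o_{\ell\ell'}v_j/\eta_o$ | summand$/\eta_o$ |
|---|---|---|---|
| $(j,i)$ | $2$ | $2-N_o$ | $N_o+1$ |
| $(j,*)$ or $(*,i)$ | $1$ | $3/2$ | $N_o+1$ |
| $(*,*)$ | $0$ | $1$ | $1$ |
| $(i,*)$ or $(*,j)$ | $-1$ | $1/2$ | $1-N_o$ |
| $(i,j)$ | $-2$ | $0$ | $1-2N_o$ |

Every summand is at most $(N_o+1)\eta_o=\tau_o$, as required.

**Step 5: $\Phi(\gamma)\le r\operatorname{ex}(\gamma)-\lambda_0$ when $j=0$.** The terms containing $K$ vanish, because $Y_{o\ell}v_0=0$. By (11),

$$v_i^\top W_{o\ell}v_0=\lambda1_{\ell=i}-\lambda1_{o=i}-\nu1_{o=0}-r\alpha\,1_{o=0,\ \ell=i}.$$

In $\Phi$, the first term cancels, and the next two telescope to $\nu-\lambda=-\lambda_0$. Thus

$$\Phi(\gamma)\le-\lambda_0+r\alpha\cdot\#\{h:\ell_h=i,\ o_h=0\}.$$

For each $h$ counted here, $o_{h-1}\notin\{0,i\}$. It is therefore an interior terminal, and contributes $\alpha$ to the excess. This proves the bound.

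Substituting Steps 4 and 5 in (13) gives $\mathrm{Ex}\ge k\lambda_0=\alpha\beta$. ∎

## Appendix C. Proof of Lemma 6

Put $\sigma=kCD^*$. Let $\mathbb F$ be the deck group of $\mathbb T\to H$, a finitely generated free group. Fix lifts $\tilde0,\dots,\tilde k$ of the terminals. For $g\in\mathbb F$, let $\gamma_{ij}(g)$ be the projection of the geodesic from $\tilde i$ to $g\tilde j$. This is a bijection from $\mathbb F$ to the paths from $i$ to $j$.

**Step 1: a finite $\ell_1$ model of the tree.** For a positive integer $t$, let $\mathbb K_t$ be the intersection of all subgroups of $\mathbb F$ of index at most $t$. These subgroups are normal, have finite index, and decrease to $\{1\}$. Hence the shortest cycle length $b_t$ of the finite graph $H_t=\mathbb K_t\backslash\mathbb T$ tends to infinity. Let $\mathbb K_t'$ be generated by the squares of the elements of $\mathbb K_t$. Then $\Gamma=\mathbb F/\mathbb K'_t$ is a finite group.

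For an edge $l$ of $H_t$ and a node $u\in\mathbb T$, let $\phi_l(u)$ be the length of $l$ if the projected geodesic from $\tilde0$ to $u$ crosses $l$ an odd number of times, and $0$ otherwise. Then

$$\delta(u,v)=\sum_l|\phi_l(u)-\phi_l(v)|$$

is the total length of the edges crossed an odd number of times between $u$ and $v$. It is $\mathbb F$-invariant, and at most the distance in $\mathbb T$. Each $\phi_l$ is $\mathbb K'_t$-invariant, so $\delta_{ij}(h)=\delta(\tilde i,h\tilde j)$ is well defined for $h\in\Gamma$. We need the following property, for $i\ne j$.

$(*)$ *If $\delta_{ij}(h)<b_t$, then $h$ has a representative $g\in\mathbb F$ such that $\gamma_{ij}(g)$ has length $\delta_{ij}(h)$.*

Indeed, start with any representative $g'$. The edges crossed an odd number of times contain no cycle, and have odd degree exactly at the two endpoints. They therefore form a simple path. Its lift from $\tilde i$ ends at $g''g'\tilde j$, where $g''\in\mathbb K_t$ has trivial class in $H_1(H_t;\mathbb Z/2)=\mathbb K_t/\mathbb K'_t$. Take $g=g''g'$.

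**Step 2: the graphs.** Number the functions as $\phi_1,\dots,\phi_L$, adding zero functions so that $L\ge|\Gamma|+2$. We use matrices indexed by $\Gamma\times[L]$, and call $\Gamma\times\{l\}$ a *layer*. Let $\Lambda$ and $E_i$ be diagonal, with entries $l$ and $\phi_l(g\tilde i)/|\Gamma|$ at $(g,l)$.

Let $Z$ be symmetric, with zero blocks within layers and a permutation matrix of a left translation of $\Gamma$ between any two layers. Choose $Z_{1l}=I$ for $l\ge2$, and let the blocks $Z_{2l}$, $l\ge3$, include every left translation. All row sums of $Z$ equal $L-1$. For a positive integer $M$, put

$$\tilde A_i=M^2\Lambda+MZ+E_i\qquad(0\le i\le k).$$

Let $\Pi_h$ have ones in the positions $((g,l),(gh,l))$. It commutes with $\Lambda$ and $Z$. If $P=\sum_h\mu(h)\Pi_h$ for a probability measure $\mu$ on $\Gamma$, the invariance of $\delta$ gives

$$\|\tilde A_iP-P\tilde A_j\|_1=\|E_iP-PE_j\|_1=\sum_h\mu(h)\delta_{ij}(h).\tag{14}$$

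The matrices $\tilde A_i$ are non-negative and rational. Choose a positive integer $\zeta$ such that all $\zeta\tilde A_i$ are integral, and an even $q$ larger than all their entries. Partition the edges of the complete graph on $q$ nodes into perfect matchings, with adjacency matrices $S_1,\dots,S_{q-1}$. Replace each entry $x$ of $\zeta\tilde A_i$ by the block $S_1+\dots+S_x$. The result is the adjacency matrix $A_i$ of a simple graph, and

$$s(A_i,A_j,\Pi_h\otimes I_q)=\zeta q\,\delta_{ij}(h).$$

Put $A_u=A_0$ for $u\in T$.

For $\ell\in R$, a lift of $F_\ell$ has neighbors $g_o\tilde o$, $o\ne\ell$. Align $A_o$ with $A_{o'}$ by $\Pi_{g_o^{-1}g_{o'}}\otimes I_q$, treating all copies of $A_0$ alike. These alignments are feasible for both distances. They cost at most $\zeta q(\tau_o+\tau_{o'})/2$ for $o\ne o'$, and zero between copies of $A_0$. Hence $D_\ell\le\zeta qD^*$, and the assumed inequality (3) gives $D_0\le\zeta q\sigma$.

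**Step 3: the limit $M\to\infty$.** Take optimal alignments for $D_0$. If $r\ge1$, keep only the index in $T$ with the smallest total score to $R$, and rename it $0$. If $r=0$, add an index $0$ by duplicating the block row and column of index $1$.

Let $\Theta=I\otimes\mathbf 1_q$ and $\bar P_{ij}=q^{-1}\Theta^\top P_{ij}\Theta$. These matrices are doubly stochastic, and form a positive semidefinite block matrix with identity diagonal blocks. We have $A_i\Theta=\zeta\Theta\tilde A_i$, and summing entries within blocks does not increase $\|\cdot\|_1$. Therefore

$$\sum_{\{i,j\}}\omega_{ij}\|\tilde A_i\bar P_{ij}-\bar P_{ij}\tilde A_j\|_1\le\sigma.\tag{15}$$

Each of these norms is at most $\sigma'=\sigma+\operatorname{dist}_{\mathbb T}(\tilde0,\tilde1)$. For $r=0$, this uses $\bar P_{i0}=\bar P_{i1}$ and $\|\tilde A_1-\tilde A_0\|_1=\delta(\tilde1,\tilde0)$.

Fix $t$ and a pair $i,j$. Write $P=\bar P_{ij}$, and let $P^\circ$ be its part between different layers. The residual in (15) is

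$$M^2(\Lambda P-P\Lambda)+M(ZP-PZ)+(E_iP-PE_j).\tag{16}$$

Multiply each entry in the layer block $(l,l')$ by $l-l'$, and add. The first term contributes at least $M^2\|P^\circ\|_1$. The second contributes zero, because its row and column sums vanish. The third contributes $O(\|P^\circ\|_1)$. Since (16) is bounded, $\|P^\circ\|_1=O(M^{-2})$. The first term of (16) is then bounded, so $ZP-PZ=O(M^{-1})$.

Pass to a subsequence along which all $\bar P_{ij}$ converge. Each limit is block diagonal and commutes with $Z$. The blocks $Z_{1l}$ force its diagonal blocks to agree, and the blocks $Z_{2l}$ force them to commute with all left translations. So the limit is $\sum_h\mu^t_{ij}(h)\Pi_h$ for a probability measure $\mu^t_{ij}$ on $\Gamma$.

Within layers, the first term of (16) vanishes. The second involves only $P^\circ$ there, and is $O(M^{-1})$. Thus (14) and (15) give

$$\sum_{\{i,j\}}\omega_{ij}\sum_h\mu^t_{ij}(h)\delta_{ij}(h)\le\sigma,\qquad\sum_h\mu^t_{ij}(h)\delta_{ij}(h)\le\sigma'.\tag{17}$$

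In case (b), the $P_{ij}$ are consistent permutations. Follow a uniformly random node through them, and record its index in $\Gamma\times[L]$ in each graph. This gives a joint distribution whose pair marginals are proportional to the $\bar P_{ij}$. Along a further subsequence, we obtain a random $(g_0,\dots,g_k)\in\Gamma^{k+1}$ such that $g_i^{-1}g_j$ has law $\mu^t_{ij}$, with $g_0=g_1$ if $r=0$. Choose an outcome in its support of weighted cost at most $\sigma$, and replace each $\mu^t_{ij}$ by the point mass at $g_i^{-1}g_j$. Then (17) still holds.

**Step 4: the limit $t\to\infty$.** Use $(*)$ to transfer the mass of each $h$ with $\delta_{ij}(h)<b_t$ to a path of length $\delta_{ij}(h)$, choosing reversed paths for $(j,i)$. The discarded mass is at most $\sigma'/b_t\to0$. There are finitely many paths of bounded length, so (17) makes these measures tight. A subsequence converges in total variation to a path system. By Fatou's lemma, its cost is at most $\sigma$.

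In case (b), the measures are point masses at paths $\gamma_{ij}(g_{ij})$, which are eventually constant along the subsequence. Put $g_{ii}=1$. Each $g_{ij}g_{jl}g_{il}^{-1}$ lies in $\mathbb K_t$ for arbitrarily large $t$, so it equals $1$. The lifts $u_i=g_{0i}\tilde i$ show that the system is consistent.

In case (a), let $U$ be a labeling by permutation matrices. Write $U(u,v)$ for its product along the geodesic from $u$ to $v$ in $\mathbb T$. Then $\pi(g)=U(\tilde0,g\tilde0)$ is a representation of $\mathbb F$ with finite image, and

$$U_{\gamma_{ij}(g)}=U(\tilde0,\tilde i)^\top\,\pi(g)\,U(\tilde0,\tilde j).$$

For large $t$, $\pi$ factors through $\Gamma$. By Step 3, the block matrix with off-diagonal blocks $\sum_h\mu^t_{ij}(h)\Pi_h$ and diagonal blocks $I$ is positive semidefinite. Here $\Pi$ is a multiple of the regular representation, and every orthogonal representation of $\Gamma$ is contained in a multiple of the regular one. So the block matrix remains positive semidefinite with $\pi(h)$ in place of $\Pi_h$. Conjugating by the matrices $U(\tilde0,\tilde i)$ and letting $t\to\infty$ gives $\mathbf M(U)\succeq0$. The system is therefore positive. ∎
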